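\documentclass[9pt,final,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}

\def\K{\mathcal{K}}
\def\Kinf{\K_{\infty}}
\def\KL{\mathcal{KL}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\vol{\operatorname{vol}}
\def\sgn{\operatorname{sgn}}
\def\mer{\hfill $\circ$}

\title{Memoryless fast-sampled control of integrator chains\\ amplifies state measurement errors exponentially}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditions are known under which a sampled-data state feedback achieves semiglobal practical input-to-state stability with respect to state measurement errors. We ask how small the resulting gain $\gamma$ can be. For the chain of $n$ integrators, we prove that every locally uniformly bounded memoryless control law with this property satisfies $\gamma(s)\ge\varrho^n s/(4n^2)$ at every error level $s$. Here $\varrho=e^{2G/\pi}=1.7916\ldots$ and $G$ is Catalan's constant. The law may be nonlinear, discontinuous, time-varying and dependent on the sampling period, and the discrete-time model may be exact or any consistent approximation. The rate $\varrho$ is sharp, since a linear law achieves $\gamma(s)=3n\varrho^n s$. The cause is the lack of memory: under uniform sampling, a periodic controller that stores one real number achieves a gain arbitrarily close to $\gamma(s)=s$. For small $s$, the lower bound extends to nonlinear plants with the same linearization, a constant input vector and a drift of nonnegative divergence.
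\end{abstract}

\section{Introduction}
\label{sec:intro}

A digital controller for a nonlinear plant is often designed on an approximate discrete-time model, with stability of the true loop deduced for fast sampling \cite{NTK99,NT04}. Vallarella and Haimovich \cite{VH19} extended this method to imperfect state measurements and varying sampling rate (VSR). Their control laws have the form $u_k=U(x_k+e_k,T_k)$, where $e_k$ is the measurement error and $T_k$ the sampling period. They gave Lyapunov conditions for semiglobal practical input-to-state stability (SP-ISS-VSR) with respect to $e_k$. They also showed that, under a multi-step consistency condition, this property passes from an approximate model to the exact one. Later work gave Lyapunov characterizations of related properties \cite{VH18} and results on exponential ISS \cite{VCH21}.

These results produce a gain $\gamma$ such that errors of size $s$ eventually displace the state by little more than $\gamma(s)$. They do not say how small $\gamma$ can be made by a better analysis, a better model or a better control law. The classical work on measurement errors likewise concerns the existence of a gain. One can be achieved for strict-feedback plants \cite{FK93}. For some other stabilizable plants no continuous static feedback achieves one \cite{Free95}, and time-varying feedback has been used to overcome obstructions in the scalar case \cite{Fah99}.

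We determine the best gain, up to a factor polynomial in $n$, for the chain of $n$ integrators. Let $G$ be Catalan's constant and define
\begin{equation}
\label{eq:const}
\varrho:=e^{2G/\pi}=1.7916\ldots,\qquad \Lambda_n:=\frac{\varrho^n}{4n^2}.
\end{equation}
Our main result is that every locally uniformly bounded law that renders the chain SP-ISS-VSR has $\gamma(s)\ge\Lambda_n s$ for all $s>0$. Since each level $s$ is covered, the bound also applies to laws tuned to a known error size. It remains true if the law depends on time and the designer chooses the sampling instants in advance. For the exact model, dropping the boundedness assumption leaves the bound valid at arbitrarily small and arbitrarily large levels. For bounded laws and small $s$, it also holds for a class of nonlinear plants that includes the higher-order versions of the example in \cite{VH19}.

Two constructions delimit this result. The linear-quadratic regulator achieves $\gamma(s)=3n\varrho^n s$, so nonlinearity, discontinuity and time variation together cannot improve on its exponential rate. In contrast, a periodic controller that stores a single real number achieves $\gamma(s)=(1+\epsilon)s$ for any given $n$ and $\epsilon>0$.

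Other exponential difficulties of integrator chains are known, for instance in learning to control \cite{TZMMP22}, and so are their large transients \cite{SK91}. The closest analytic results are Kalyabin's sharp inequalities for derivatives on the half-line \cite{Kal02,Kal04}, where Catalan's constant governs the exponential rate. Inequality (\ref{eq:trace}) below is of that type, and we claim no novelty for the appearance of $\varrho$ in it. Such inequalities show that certain \emph{initial states} force a large overshoot under every controller. They do not by themselves bound the asymptotic gain, as our controller with memory demonstrates. The new step is to show that measurement errors can reproduce these unfavorable states, as differences of two trajectories, within the ultimate bound of any memoryless loop. We do so by a volume argument, a tool familiar from data-rate theorems \cite{TM04}.

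A bound for linear laws would not suffice, because nonlinear controllers can outperform linear ones in peak-to-peak problems \cite{Sto95}. Our result also contrasts with peak-to-peak rejection of process disturbances under exact state measurement, where memoryless nonlinear feedback matches linear dynamic feedback \cite{Sha93}. We are not aware of an earlier lower bound on the measurement error gain that is exponential in the order and covers nonlinear memoryless laws.

Section~\ref{sec:prelim} contains the setting and the auxiliary lemmas. The lower bound and the two constructions are in Section~\ref{sec:main}. Section~\ref{sec:example} treats a nonlinear example and Section~\ref{sec:concl} concludes. Two technical proofs are deferred to the Appendix.

\textbf{Notation:} The classes $\K$, $\Kinf$ and $\KL$ are the usual ones, and $\N_0=\N\cup\{0\}$. We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $B(q,r)$ for the open ball with center $q$ and radius $r$, and $\vol$ for Lebesgue measure. The matrix $A_m\in\R^{m\times m}$ has ones on the superdiagonal and zeros elsewhere, and $b_m$ is the last coordinate vector of $\R^m$. We fix $n\ge2$, write $A=A_n$ and $b=b_n$, and let $h$ be the first coordinate vector of $\R^n$.

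\section{Preliminaries}
\label{sec:prelim}

\subsection{Problem statement}

We study single-input plants
\begin{equation}
\label{eq:plant}
\dot x=f(x)+bu,\qquad x\in\R^n,
\end{equation}
under the following standing assumption.

\begin{assumption}
\label{ass:f}
The map $f:\R^n\to\R^n$ is continuously differentiable, $f(0)=0$, $Df(0)=A$, and $\operatorname{div}f\ge0$ on $\R^n$.
\end{assumption}

The case $f(x)=Ax$ will be called \emph{the chain}. With $y=h^\top x$, it reads $y^{(n)}=u$, and $x=(y,\dot y,\dots,y^{(n-1)})$.

The exact model $F^e(x,u,T)$ is the state reached from $x$ after time $T$ under the constant input $u$. A model $F$ is \emph{consistent} with $F^e$ \cite[Definition~II.4]{VH19} if every compact set of pairs $(x,u)$ admits $\alpha\in\K$ such that
\[
|F(x,u,T)-F^e(x,u,T)|\le T\alpha(T)
\]
on that set for all small $T$. The Euler model and $F^e$ itself are examples.

A law $U$ renders a model $F$ \emph{SP-ISS-VSR with gain} $\gamma\in\Kinf$ \cite[Definition~II.1]{VH19} if some $\beta\in\KL$ has the following property. Given $M,E,R>0$, there is $T^\star>0$ such that the solutions of $x_{k+1}=F(x_k,U(x_k+e_k,T_k),T_k)$ satisfy
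\[
|x_k|\le\beta(|x_0|,t_k)+\gamma\Big(\sup_{0\le i<k}|e_i|\Big)+R,\qquad t_k:=\sum_{i<k}T_i,
\]
whenever $|x_0|\le M$, $\sup_i|e_i|\le E$ and all $T_i\in(0,T^\star)$. An empty supremum is zero. Our problem is to find how small $\gamma$ can be.

\subsection{Memoryless designs}

We prove the lower bound for a wider class of controllers and under a weaker stability requirement.

\begin{definition}
\label{def:design}
A \emph{memoryless design} specifies, for each $j\in\N$ and $k\in\N_0$, a period $T^j_k>0$ and an arbitrary function $U^j_k:\R^n\to\R$. We require $\sum_kT^j_k=\infty$ and $\bar T^j:=\sup_kT^j_k\to0$ as $j\to\infty$.

The design is \emph{locally bounded} if for every $M>0$ there is $C$ such that $|U^j_k(q)|\le C$ for all $|q|\le M$, all $k$ and all large $j$.

The design \emph{achieves the gain} $\gamma\in\Kinf$ on a model $F$ if some $\beta\in\KL$ has the following property. Given $M,E,R>0$, for all large $j$, the solutions of
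\[
x_{k+1}=F\big(x_k,U^j_k(x_k+e_k),T^j_k\big)
\]
that start at any index $l$ with $|x_l|\le M$ and $\sup_i|e_i|\le E$ satisfy
\begin{equation}
\label{eq:iss}
|x_k|\le\beta(|x_l|,t_k-t_l)+\gamma\Big(\sup_{l\le i<k}|e_i|\Big)+R
\end{equation}
for all $k\ge l$, where $t_k=\sum_{i<k}T^j_i$.
\end{definition}

\begin{remark}
\label{rem:vsr}
If $U$ renders $F$ SP-ISS-VSR with gain $\gamma$, then the design $T^j_k=1/j$, $U^j_k=U(\cdot,1/j)$ achieves $\gamma$ on $F$. This design is locally bounded when $U$ is locally uniformly bounded in the sense of \cite[Definition~II.9]{VH19}.
\end{remark}

The next lemma will be used for upper bounds. It rests on the familiar idea of regarding the effect of the hold as a measurement error, as in \cite{Tab07}. Its proof is in the Appendix.

\begin{lemma}
\label{lem:hold}
Let $U:\R^n\to\R$ be continuous, $\beta\in\KL$ and $\gamma\in\Kinf$. Suppose that, for every piecewise continuous $e$, all solutions of $\dot x=f(x)+bU(x+e(t))$ satisfy $|x(t)|\le\beta(|x(0)|,t)+\gamma(\sup_{[0,t)}|e|)$. Then $U$ renders $F^e$ SP-ISS-VSR with gain $\gamma$.
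\end{lemma}

\subsection{Estimates for integrator chains}

For $m\ge1$, let $X_m$ be the positive definite solution of
\begin{equation}
\label{eq:are}
A_m^\top X_m+X_mA_m-\kappa_m\kappa_m^\top+I=0,\qquad\kappa_m:=X_mb_m.
\end{equation}
The matrix $A_m-b_m\kappa_m^\top$ is Hurwitz. Its characteristic polynomial is $p_m(s)=s^m+(1,s,\dots,s^{m-1})\kappa_m$, so $\kappa_m$ has positive entries. Define
\[
\xi_m(t):=e^{(A_m-b_m\kappa_m^\top)t}b_m,\qquad
g_m(t):=\begin{bmatrix}\xi_m(t)\\-\kappa_m^\top\xi_m(t)\end{bmatrix}.
\]
The following estimates are derived in the Appendix from classical results.

\begin{lemma}
\label{lem:lqr}
For every $m\ge1$,
\[
\int_0^\infty|g_m(t)|\,dt\le2m,\qquad
\frac{\varrho^{m+1}}{2}\le p_m(1)\le\frac{\varrho^{m+1}}{\sqrt2}.
\]
\end{lemma}

The next lemma concerns a displacement in the input direction that is left uncorrected for a suitable time. Whatever input is applied afterwards, the displacement must grow by a further factor $\Lambda_n$.

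\begin{lemma}
\label{lem:amp}
There exist $t^*>0$, $a>1$ and $\omega>0$, depending only on $n$, with the following properties. Let $\mu>0$ and $|c-b|\le\omega$, and consider, with $r$ measurable,
\begin{equation}
\label{eq:delta}
\dot\delta=A\delta+r,\qquad|r(t)|\le\omega|\delta(t)|,\qquad\delta(0)=\mu c.
\end{equation}
\begin{enumerate}[i)]
\item Every solution of (\ref{eq:delta}) on an interval $[0,\tau]\subset[0,t^*]$ satisfies $|\delta(t)|<a\mu$ on that interval.
\item Let $\delta=(\zeta,\sigma):[0,\infty)\to\R^{n-1}\times\R$ be piecewise continuous, with $\zeta$ locally absolutely continuous. Suppose that $\delta$ solves (\ref{eq:delta}) on $[0,t^*]$. Suppose also that the first $n-1$ rows of (\ref{eq:delta}) hold, with the same bound on $r$, for almost all $t>t^*$. Then
\[
\sup_{t\ge0}|\delta(t)|\ge(1+\omega)\Lambda_na\mu.
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $m=n-1$ and omit the subscript $m$ from $X,\kappa,\xi,g$. Define $w:=(\kappa,1)\in\R^n$ and
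\[
v(t):=e^{At}b=\big(t^m/m!,\dots,t,1\big).
\]
Each entry of $e^{-t}v(t)$ is nonnegative and has integral $1$ over $[0,\infty)$. Therefore
\[
\int_0^\infty\! e^{-t}w^\top v(t)\,dt=p_m(1)\ge\frac{\varrho^n}{2},\quad
\int_0^\infty\! e^{-t}|v(t)|\,dt\le n.
\]
Hence there is $t^*>0$ such that, with $a_0:=|v(t^*)|>1$,
\begin{equation}
\label{eq:tstar}
w^\top v(t^*)\ge a_0\varrho^n/(2n).
\end{equation}
By Gronwall's inequality, there is $K=K(n)>0$ such that, for $\omega\le1$, the solutions of (\ref{eq:delta}) satisfy
\begin{equation}
\label{eq:close}
|\delta(t)-\mu v(t)|\le K\omega\mu,\qquad t\le t^*.
\end{equation}
Since $|v(t)|$ is increasing, i) holds with $a:=a_0+2K\omega$.

For ii), we may assume that $\Delta:=\sup_t|\delta(t)|$ is finite. Write $\dot\zeta=A_m\zeta+b_m\sigma+\tilde r$, where $|\tilde r|\le\omega\Delta$. Equation (\ref{eq:are}) gives $(A_m-b_m\kappa^\top)^\top X+XA_m=-I$. Thus, for almost all $t>0$,
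\begin{multline*}
\frac{d}{dt}\big[\xi(t)^\top X\zeta(t^*+t)\big]\\
=-g(t)^\top\delta(t^*+t)+\xi(t)^\top X\tilde r(t^*+t).
\end{multline*}
The bracket equals $\kappa^\top\zeta(t^*)$ at $t=0$ and tends to zero as $t\to\infty$. Integrate, apply Lemma~\ref{lem:lqr}, and add $\sigma(t^*)\le\Delta$. With $C:=\int_0^\infty|X\xi(t)|\,dt$, this yields
\begin{equation}
\label{eq:trace}
w^\top\delta(t^*)\le(2n-1+C\omega)\Delta.
\end{equation}
From (\ref{eq:tstar})--(\ref{eq:trace}),
\[
\frac{\Delta}{(1+\omega)a\mu}\ge
\frac{a_0\varrho^n/(2n)-K|w|\omega}{(1+\omega)(a_0+2K\omega)(2n-1+C\omega)}.
\]
As $\omega\to0$, the right-hand side tends to $\varrho^n/(2n(2n-1))>\Lambda_n$. Any sufficiently small $\omega$ therefore gives ii).
\end{IEEEproof}

\subsection{Volume contraction under measurement errors}

The next lemma is where the absence of memory enters. A feedback that moves points along a fixed direction, using only an inexact measurement, can shrink the volume of a set only if the set is wide in that direction. The feedback need not be measurable.

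\begin{lemma}
\label{lem:vol}
Let $W\subset\R^n$ be open and bounded, $|c|=1$ and $0<\lambda<2E$. Let $v:\R^n\to\R$ satisfy $|v|\le V$ on $W+B(0,E)$, where $V\in[0,\infty]$. Then
\[
W^+:=\{x+v(q)c:\ x\in W,\ |q-x|<E\}
\]
is open. If $\vol W^+<\vol W$, then $W$ contains two points $z$ and $z+\mu c$ with $\lambda<\mu\le\lambda+2V$.
\end{lemma}

\begin{IEEEproof}
The set $W^+$ is the union over $q$ of the open sets $(W\cap B(q,E))+v(q)c$. Suppose that $W$ contains no pair as stated, and let $Y\subset W$ be compact. By inner regularity, it suffices to prove $\vol W^+\ge\vol Y$.

Call two points of $Y$ equivalent if they are joined by a finite sequence in $Y$ whose consecutive differences have the form $\tau c$ with $|\tau|\le2V$. Each class lies on a line parallel to $c$ and has diameter at most $\lambda$. Indeed, if such a sequence reached a distance greater than $\lambda$ from its start, the first point to do so would be at distance at most $\lambda+2V$, giving an excluded pair.

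Choose a finite ordered set $Q$ such that every point of the convex hull of $Y$ is at distance less than $E-\lambda/2$ from $Q$. A class lies within $\lambda/2$ of the midpoint of its closed convex hull, so it is contained in $B(q,E)$ for some $q\in Q$. Assign the first such $q$ to the class, and let $Y_q$ be the union of the classes assigned to $q$.

The sets $Y_q$ partition $Y$, and they are Borel. To see the latter, note that the points joined to the compact set $Y\setminus B(q,E)$ in at most $N$ steps form a compact set. Thus the union of the classes not contained in $B(q,E)$ is $\sigma$-compact.

The translates $Y_q+v(q)c$ lie in $W^+$. They are also pairwise disjoint. If $x+v(q)c=x'+v(q')c$ with $x\in Y_q$ and $x'\in Y_{q'}$, then $x$ and $x'$ are equivalent, and so $q=q'$. Hence $\vol W^+\ge\sum_q\vol Y_q=\vol Y$.
\end{IEEEproof}

\section{Main Results}
\label{sec:main}

We begin with the lower bound. The constants $t^*$, $a$ and $\omega$ are those of Lemma~\ref{lem:amp}.

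\begin{theorem}
\label{thm:lower}
Let Assumption~\ref{ass:f} hold, and let a memoryless design achieve the gain $\gamma$ on a model $F$.
\begin{enumerate}[i)]
\item Suppose that the design is locally bounded and $F$ is consistent with $F^e$. Then
\begin{equation}
\label{eq:main}
\gamma(s)\ge\frac{\varrho^n}{4n^2}\,s
\end{equation}
for every $s>0$ such that $|Df(x)-A|\le\omega$ on $\{|x|\le2\gamma(s)\}$. In particular, (\ref{eq:main}) holds for all sufficiently small $s$, and for the chain it holds for all $s$.
\item Suppose that the plant is the chain and $F=F^e$. Then, with no boundedness assumption on the design, every $E>0$ admits $s\in[E,a\gamma(E)]$ for which (\ref{eq:main}) holds.
\end{enumerate}
\end{theorem}

The proof has three steps. First, rare small disturbances barely change the ultimate bound. Second, such disturbances keep adding volume to the reachable set, so the feedback must at some time remove volume. Lemma~\ref{lem:vol} then gives two reachable states that differ in the input direction. Third, the measurement errors conceal this difference until Lemma~\ref{lem:amp} applies.

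\begin{IEEEproof}
We omit the superscript $j$ from $T_k^j$ and $U_k^j$. Let $\phi_T$ be the flow of $\dot x=f(x)$, and introduce the auxiliary model
\[
S(x,u,T):=\phi_T\big(x+u\,\bar b(T)\big).
\]
In case i) we take $\bar b(T):=Tb$. In case ii) we take $\bar b(T):=\int_0^Te^{-A\tau}b\,d\tau$, so that $S=F^e$.

Given $L,\epsilon>0$ and $j$, let $k_0=0$ and let $k_{i+1}$ be the least index with $t_{k_{i+1}}-t_{k_i}\ge L$. A \emph{path of level} $s$ is a sequence generated by
\begin{equation}
\label{eq:path}
z_{k+1}=S\big(z_k,U_k(q_k),T_k\big)+d_k,\qquad z_0=0,
\end{equation}
where $|q_k-z_k|<s$ for all $k$. The disturbances satisfy $|d_k|<\epsilon$ if $k+1\in\{k_1,k_2,\dots\}$, and $d_k=0$ otherwise.

\begin{claim}
\label{clm:bound}
Given $\bar E,\eta>0$, there exist $L,\epsilon>0$ such that, for all large $j$, every path of level $s\le\bar E$ is defined for all $k$ and satisfies $|z_k|\le\gamma(s+\eta)+3\eta$.
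\end{claim}

\indent\emph{Proof of Claim~\ref{clm:bound}:}
Let $M:=\gamma(\bar E+\eta)+3\eta$ and $M_1:=\beta(M,0)+M$, and choose $L>0$ with $\beta(M,L)\le\eta$. Take $j$ so large that $\bar T^j\le1$ and (\ref{eq:iss}) holds for the triple $(M,\bar E+\eta,\eta)$.

There are $K\ge0$ and $\nu_j\to0$ such that, for large $j$,
\begin{equation}
\label{eq:step}
|S(z,u,T_k)-F(x,u,T_k)|\le e^{KT_k}|z-x|+\nu_jT_k
\end{equation}
whenever $|x|,|z|\le M_1$ and $u=U_k(q)$ with $|q|\le M_1+\bar E$. In case ii), take $K=1$ and $\nu_j=0$. In case i), these inputs lie in a fixed bounded set. Local Lipschitz continuity of $f$ then shows that $S(\cdot,u,T)$ has Lipschitz constant $e^{KT}$ on $\{|x|\le M_1\}$, and that $S$ and $F^e$ both differ from the Euler model by $O(T^2)$. Consistency of $F$ gives (\ref{eq:step}). Choose $\epsilon$ so that, for all large $j$,
\begin{equation}
\label{eq:eps}
e^{K(2L+2)}\big(2\epsilon+(2L+2)\nu_j\big)\le\eta.
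\end{equation}

Suppose that $|z_{k_i}|\le M$. Define $x_{k_i}:=z_{k_i}$ and $x_{k+1}:=F(x_k,U_k(q_k),T_k)$. This is a closed-loop solution with errors $e_k=q_k-x_k$, and it receives the same inputs as the path.

We show by induction that $|z_k-x_k|\le\eta$ for $k_i\le k\le k_{i+2}$. Suppose this holds up to some $k<k_{i+2}$. For $k_i\le l\le k$ we then have $|e_l|<s+\eta$, and (\ref{eq:iss}) gives $|x_l|,|z_l|\le M_1$. Hence (\ref{eq:step}) applies at all these steps. They span a time of at most $2L+2$ and contain at most two nonzero disturbances. By (\ref{eq:eps}), $|z_{k+1}-x_{k+1}|\le\eta$.

Using (\ref{eq:iss}) again, for $k_i\le k\le k_{i+2}$ we obtain
\[
|z_k|\le\beta(|z_{k_i}|,t_k-t_{k_i})+\gamma(s+\eta)+2\eta.
\]
The first term vanishes if $i=0$, and it is at most $\eta$ if $k\ge k_{i+1}$. In particular $|z_{k_{i+1}}|\le M$. Induction on $i$ proves the claim.\mer

Fix $E>0$ and put $\bar E:=\max\{E,2a\gamma(E)\}$. Take any $\eta>0$ so small that
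\[
D:=\gamma(E+\eta)+3\eta\quad\text{satisfies}\quad D+\eta\le2\gamma(E).
\]
Take $L,\epsilon$ from Claim~\ref{clm:bound}, and let $j$ be large. Let $W_k$ be the set of values $z_k$ of all paths of level $E$. It is contained in $\{|x|\le D\}$. Form $W_k^+$ as in Lemma~\ref{lem:vol}, with
\begin{equation}
\label{eq:cv}
c=\bar b(T_k)/|\bar b(T_k)|,\qquad v(q)=|\bar b(T_k)|\,U_k(q).
\end{equation}

\begin{claim}
\label{clm:drop}
The sets $W_k$ are open for $k\ge k_1$, and $\vol W_k^+<\vol W_k$ for some $k\ge k_1$.
\end{claim}

\indent\emph{Proof of Claim~\ref{clm:drop}:}
By (\ref{eq:path}),
\[
W_{k+1}=\begin{cases}
\phi_{T_k}(W_k^+)+B(0,\epsilon),&k+1\in\{k_1,k_2,\dots\},\\
\phi_{T_k}(W_k^+),&\text{otherwise.}
\end{cases}
\]
Thus $W_{k_1}$ is open. Since $\phi_{T_k}$ is a diffeomorphism between open sets, so are all later $W_k$. Liouville's formula and $\operatorname{div}f\ge0$ give $\vol\phi_{T_k}(W_k^+)\ge\vol W_k^+$. By the Brunn--Minkowski inequality, adding $B(0,\epsilon)$ to a nonempty bounded open set increases its volume by at least $\vol B(0,\epsilon)$. If $\vol W_k^+\ge\vol W_k$ for all $k\ge k_1$, it would follow that $\vol W_k\to\infty$. This contradicts $W_k\subset\{|x|\le D\}$.\mer

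Fix an index $k$ as in Claim~\ref{clm:drop}. We now treat the two cases separately.

\emph{Case i).} Suppose that $|Df-A|\le\omega$ on $\{|x|\le2\gamma(E)\}$, and put
\[
\lambda:=\frac{2E}{(1+\omega)a}.
\]
In (\ref{eq:cv}) we have $c=b$. Local boundedness gives $|v|\le C\bar T^j$ on $W_k+B(0,E)$, with $C$ independent of $j$ and $k$. For large $j$, Lemma~\ref{lem:vol} therefore provides two paths $z,z'$ of level $E$ with
\[
z'_k-z_k=\mu b,\qquad\lambda<\mu<2E/a.
\]

Redefine both paths from index $k$ on, with no further disturbances. As long as $t_l-t_k\le t^*$ and $|z'_l-z_l|<2E$, give both the measurement $(z_l+z'_l)/2$. Afterwards give each its own state as measurement. The results are paths of level $E$, so both are bounded by $D$.

Interpolate the first path by
\[
z(t):=\phi_{t-t_l}\big(z_l+T_lU_l(q_l)b\big),\qquad t\in(t_l,t_{l+1}],
\]
with $z(t_k)=z_k$, and the second in the same way. For large $j$, both interpolants are bounded by $D+\eta\le2\gamma(E)$. Let $\delta(t):=z'(t_k+t)-z(t_k+t)$. Between sampling instants, the mean value inequality gives $|\dot\delta-A\delta|\le\omega|\delta|$. At a sampling instant only the last component of $\delta$ can jump, and it does not jump if the two measurements agree.

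By Lemma~\ref{lem:amp}~i) and induction on $l$, we have $|z'_l-z_l|<a\mu<2E$ whenever $0\le t_l-t_k\le t^*$. The measurements thus agree at all these instants, and $\delta$ solves (\ref{eq:delta}) on $[0,t^*]$. Lemma~\ref{lem:amp}~ii) now gives
\[
2(D+\eta)\ge\sup_t|\delta(t)|\ge(1+\omega)\Lambda_na\mu>2\Lambda_nE.
\]
Letting $\eta\to0$ yields $\gamma(E)\ge\Lambda_nE$. The last sentence of i) follows from $Df(0)=A$ and the continuity of $Df$ and $\gamma$.

\emph{Case ii).} For large $j$, the vector $c$ in (\ref{eq:cv}) satisfies $|c-b|\le\omega$. Apply Lemma~\ref{lem:vol} with $\lambda=2E/a$ and $V=\infty$. We obtain two paths of level $E$ with $z'_k-z_k=\mu c$ and $2E/a<\mu\le2D$. Put $s_\eta:=a\mu/2$, so that $E<s_\eta\le aD\le\bar E$.

Continue the paths as in case i), with $s_\eta$ in place of $E$. They have level $s_\eta$, so they are bounded by $D':=\gamma(s_\eta+\eta)+3\eta$. Since $S=F^e$, from index $k$ on they are samples of two trajectories of the chain. Let $\delta(t)$ be the difference of these trajectories at time $t_k+t$. As before, $\delta$ satisfies the hypotheses of Lemma~\ref{lem:amp}~ii), now with $r=0$.

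On each sampling interval the last component of $\delta$ is affine, and hence bounded by $2D'$. The other components therefore vary by $O(\bar T^jD')$, however large the inputs are. Thus $\delta(t)$ lies within $O(\bar T^jD')$ of a convex combination of its values at the two ends of the interval. For large $j$ we obtain
\[
2(D'+\eta)\ge\sup_t|\delta(t)|\ge\Lambda_na\mu=2\Lambda_ns_\eta.
\]
Let $\eta\to0$ along a sequence for which $s_\eta$ converges. The limit $s$ lies in $[E,a\gamma(E)]$ and satisfies (\ref{eq:main}).
\end{IEEEproof}

By Remark~\ref{rem:vsr}, Theorem~\ref{thm:lower} limits any refinement of the gains in \cite[Theorems~III.1 and~III.2]{VH19} for locally uniformly bounded laws on these plants. The limit applies both to a consistent model used for design and to the exact model. The next result shows that the rate $\varrho$ cannot be increased.

\begin{theorem}
\label{thm:upper}
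The law $U(q)=-\kappa_n^\top q$ renders the exact model of the chain SP-ISS-VSR with gain $\gamma(s)=3n\varrho^ns$.
\end{theorem}

\begin{IEEEproof}
The continuous-time loop has the solutions
\[
x(t)=e^{(A-b\kappa_n^\top)t}x(0)-\int_0^t\xi_n(t-\tau)\kappa_n^\top e(\tau)\,d\tau.
\]
Since $\kappa_n$ has positive entries, $|\kappa_n|\le p_n(1)$. Lemma~\ref{lem:lqr} gives
\begin{equation}
\label{eq:lingain}
|\kappa_n|\int_0^\infty|\xi_n(t)|\,dt\le\sqrt2\,n\varrho^{n+1}\le3n\varrho^n.
\end{equation}
The result follows from Lemma~\ref{lem:hold}.
\end{IEEEproof}

For each fixed $s>0$, the infimum of $\gamma(s)/s$ over all locally bounded memoryless designs for the exact model of the chain is therefore
\[
\exp\Big(\frac{2G}{\pi}\,n+O(\log n)\Big).
\]

Finally, we show that the lower bound fails once the controller can store one number. The construction uses a generalized hold, in the spirit of \cite{Kab87}. Time dependence and prescribed sampling instants are already allowed by Definition~\ref{def:design}, so the register is the only added resource.

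\begin{theorem}
\label{thm:memory}
Let $\theta>0$. For the exact model of the chain with the constant periods $T^j=1/(nj)$, there is a periodic linear controller with the following properties. Its only memory is one real register, initially zero, and its coefficients are bounded uniformly in $j$. For every $j$, every starting index, every initial state and every error sequence, (\ref{eq:iss}) holds with $R=0$, $\gamma(s)=(1+\theta)s$, and a function $\beta\in\KL$ independent of $j$.
\end{theorem}

\begin{IEEEproof}
Let $\epsilon\in(0,1)$. The constants in $O(\cdot)$ below depend only on $n$. The pair $(e^A,h^\top)$ is observable, because a polynomial of degree less than $n$ is determined by $n$ values. Hence there is a unique $\ell\in\R^n$ with
\[
\det(zI-e^A+\ell h^\top)=(z-1+\epsilon)(z-1+\epsilon^2)^{n-1}.
\]
It depends linearly on the difference between this polynomial and $(z-1)^n$, so $\ell=O(\epsilon)$. The chain sampled with period $1/n$ is controllable. There is thus a function $\psi$, constant on each interval $[i/n,(i+1)/n)$, such that
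\[
\int_0^1e^{A(1-\tau)}b\,\psi(\tau)\,d\tau=\ell,\qquad\sup|\psi|=O(\epsilon).
\]

At each integer time $l$, the controller stores the measured value $\hat y_l$ of $y(l)=h^\top x(l)$. On $[l,l+1)$ it applies $u(t)=-\psi(t-l)\hat y_l$. This input is constant between sampling instants for every $j$, and
\[
x(l+1)=(e^A-\ell h^\top)x(l)-\ell\,\big(\hat y_l-y(l)\big).
\]
The error-free response decays exponentially, uniformly in $j$ and in the starting time. By linearity and causality, it remains to bound the response from rest to errors of norm at most $E$.

The transfer function from $\hat y_l-y(l)$ to $y(l)$ is $-H$, where
\[
1-H=(1-H_1)(1-H_2)^{n-1},\qquad H_i(z):=\frac{\epsilon^i}{z-1+\epsilon^i}.
\]
Let $\|\cdot\|_1$ be the $\ell^1$ norm of the impulse response, so that $\|H_i\|_1=1$. The identity $(1-H_1)H_2=\epsilon H_1(1-H_2)$ gives
\[
H-H_1=\epsilon H_1\sum_{i=1}^{n-1}(1-H_2)^i,\qquad\|H-H_1\|_1\le2^n\epsilon.
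\]
Moreover, $(z-1)H_1=\epsilon(1-H_1)$. Consequently,
\[
|y(l)|\le(1+2^n\epsilon)E,\qquad y(l+1)-y(l)=O(\epsilon E),
\]
and $u=O(\epsilon E)$. Since $e^Ah=h$, for $0\le i<n$ we have
\[
h^\top e^{iA}\big(x(l)-y(l)h\big)=y(l+i)-y(l)+O(\epsilon E)=O(\epsilon E).
\]
Observability implies $x(l)=y(l)h+O(\epsilon E)$. As $Ah=0$, it follows that $x(t)=y(l)h+O(\epsilon E)$ on $[l,l+1]$. Thus $|x(t)|\le(1+O(\epsilon))E$, and a small $\epsilon$ gives the result.
\end{IEEEproof}

\begin{remark}
No causal controller for the chain achieves $\gamma(s)<s$ at any $s$. The trajectories from $sh$ and $-sh$ under a common input differ by $2sh$ forever, and their midpoint is a measurement of both with error $s$. The gain in Theorem~\ref{thm:memory} is therefore optimal up to the factor $1+\theta$. The construction pays for a small $\theta$ with slow convergence.
\end{remark}

\section{Example}
\label{sec:example}

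The plant $\dot y=y^3+u$ serves as the example in \cite{NTK99,VH19}. We consider its version of order $n\ge2$,
\begin{equation}
\label{eq:cubic}
y^{(n)}=y^3+u,\qquad\text{i.e.,}\quad f(x)=Ax+(h^\top x)^3b,
\end{equation}
and show that its best gain for small errors also grows at the rate $\varrho$.

\subsection{Lower bound}

Here $\operatorname{div}f=0$ and $Df(0)=A$, so Assumption~\ref{ass:f} holds. Suppose that a locally uniformly bounded law renders either the Euler model or the exact model of (\ref{eq:cubic}) SP-ISS-VSR. By Theorem~\ref{thm:lower}, $\gamma(s)\ge\Lambda_ns$ for all small $s$. The factor $\Lambda_n$ exceeds $1$ from $n=11$ on. It exceeds $70$ for $n=20$, $10^4$ for $n=30$, and $2\cdot10^6$ for $n=40$.

\subsection{A law that attains the rate}

Write $\kappa=\kappa_n$, $X=X_n$ and $A_c=A-b\kappa^\top$, and let
\begin{equation}
\label{eq:cubiclaw}
U(q):=-(h^\top q)^3-(1+|q|^2)\kappa^\top q.
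\end{equation}
Below, $C$ and $\lambda$ are positive constants that depend only on $n$ and may change from line to line. With $q=x+e$ and $|e|\le E$, the continuous-time loop is
\begin{align}
\label{eq:cubicloop}
\dot x&=A_cx+b(N-\kappa^\top e),\\
N&:=(h^\top x)^3-(h^\top q)^3-|q|^2\kappa^\top q.\notag
\end{align}
The difference of the two cubes is at most $6E|q|^2+6E^3$ in magnitude. With $c_0:=|\kappa|+6$, it follows that
\begin{equation}
\label{eq:sign}
|\kappa^\top x|>c_0E\quad\Longrightarrow\quad\sgn(\kappa^\top x)\,N\le6E^3.
\end{equation}

We use a Lyapunov function that is flat in the input direction near $\kappa^\top x=0$, in the spirit of the flattened Lyapunov functions of \cite{FK96}. Note that $\kappa^\top b=b^\top Xb>0$, and define
\[
V(x):=\min_{|r|\le c_0E/(\kappa^\top b)}(x-rb)^\top X(x-rb).
\]
Let $\tilde x:=x-rb$ for the minimizing $r$. As a squared distance to a closed convex set, $V$ is continuously differentiable, with gradient $2X\tilde x$. Also, $\kappa^\top\tilde x$ vanishes when $|\kappa^\top x|\le c_0E$ and otherwise has the sign of $\kappa^\top x$. From (\ref{eq:sign}) and $A_c^\top X+XA_c\le-I$,
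\begin{align*}
\dot V&=2\tilde x^\top XA_c(\tilde x+rb)+2\kappa^\top\tilde x\,(N-\kappa^\top e)\\
&\le-|\tilde x|^2+C(E+E^3)|\tilde x|.
\end{align*}
Since $V(x)=\tilde x^\top X\tilde x\le x^\top Xx$ and $|x-\tilde x|\le CE$, this gives
\[
|x(t)|\le Ce^{-\lambda t}|x(0)|+C(E+E^3).
\]
Insert this bound in $|N|\le C(|x|^3+E^3)$ and apply variation of constants to (\ref{eq:cubicloop}). Using (\ref{eq:lingain}), we find
\[
|x(t)|\le Ce^{-\lambda t}\big(|x(0)|+|x(0)|^3\big)+3n\varrho^nE+C(E^3+E^9).
\]
By causality and Lemma~\ref{lem:hold}, the law (\ref{eq:cubiclaw}) renders the exact model of (\ref{eq:cubic}) SP-ISS-VSR with gain $\gamma(s)=3n\varrho^ns+C(s^3+s^9)$.

\section{Conclusions}
\label{sec:concl}

For the chain of $n$ integrators under fast sampling, the best ratio $\gamma(s)/s$ of a locally bounded memoryless design lies between $\varrho^n/(4n^2)$ and $3n\varrho^n$ at every error level. The same exponential rate holds for $y^{(n)}=y^3+u$ at small error levels. For the chain, a clock and one stored number bring the ratio arbitrarily close to $1$. We have not determined the polynomial factor in the optimal gain. We also leave open whether the lower bound holds at every level for unbounded designs, and whether it extends to controllers that are stabilizing only when the sampling instants depend on the measurements.

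\appendix

\begin{IEEEproof}[Proof of Lemma~\ref{lem:hold}]
Given $M,E,R>0$, choose $\eta\in(0,1]$ such that $\gamma(s+\eta)\le\gamma(s)+R$ for all $s\in[0,E]$. On $[t_k,t_{k+1})$, the sampled-data trajectory solves the continuous-time loop with the error
\[
e(t)=e_k+x(t_k)-x(t).
\]
As long as $|x(t)-x(t_k)|\le\eta$ has held on every sampling interval, the hypothesis gives $|x(t)|\le\beta(M,0)+\gamma(E+1)$. Hence $|\dot x|\le C$ for some $C=C(M,E)>0$. Take $T^\star:=\eta/(2C)$. Then $|x(t)-x(t_k)|\le\eta/2$ during that time, so by continuity the bound $\eta$ is never reached. The trajectory thus exists for all $t\ge0$, and
\[
|x_k|\le\beta(|x_0|,t_k)+\gamma\Big(\sup_{i<k}|e_i|+\eta\Big).
\]
The choice of $\eta$ completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:lqr}]
Let $P(s):=(sI-A_m)^{-1}b_m=s^{-m}(1,s,\dots,s^{m-1})^\top$. Kalman's return difference identity \cite{Kal64} for (\ref{eq:are}) reads
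\[
\big(1+\kappa_m^\top P(-s)\big)\big(1+\kappa_m^\top P(s)\big)=1+P(-s)^\top P(s).
\]
Equivalently,
\begin{equation}
\label{eq:spec}
p_m(s)p_m(-s)=\sum_{l=0}^m(-s^2)^l.
\end{equation}

We use two standard facts about a stable rational transfer matrix with Hankel singular values $\sigma_l$ \cite{ZDG96}. Each $\sigma_l$ is at most its $H_\infty$ norm, and the impulse response $g$ of its strictly proper part satisfies $\int_0^\infty|g|\le2\sum_l\sigma_l$. Apply them to $(1,s,\dots,s^m)^\top/p_m(s)$. This transfer matrix has degree $m$, and by (\ref{eq:spec}) its norm is $1$ on the imaginary axis. Its strictly proper part has impulse response $g_m$. Hence $\int_0^\infty|g_m|\le2m$.

Put $N:=m+1$. By (\ref{eq:spec}), the roots of the Hurwitz polynomial $p_m$ are $\exp\big(\mathrm{i}(\pi/2+\pi l/N)\big)$ for $l=1,\dots,m$. Therefore
\[
\log p_m(1)=\sum_{l=1}^{N-1}\varphi(l/N),\quad
\varphi(t):=\log\Big(2\sin\Big(\frac\pi4+\frac{\pi t}2\Big)\Big).
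\]
We have $\varphi(0)=\varphi(1)=\log\sqrt2$ and $-\pi^2/2\le\varphi''\le0$ on $[0,1]$. The classical integral $\int_0^{\pi/4}\log(2\cos t)\,dt=G/2$ gives $\int_0^1\varphi=2G/\pi=\log\varrho$. The error formula for the trapezoidal rule now yields
\[
0\le N\log\varrho-\log\sqrt2-\log p_m(1)\le\frac{\pi^2}{24N}.
\]
Since $N\ge2$, the right-hand side is less than $\log\sqrt2$. Both bounds on $p_m(1)$ follow.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{NTK99} D.~Ne\v{s}i\'c, A.~R. Teel, and P.~V. Kokotovi\'c, ``Sufficient conditions for stabilization of sampled-data nonlinear systems via discrete-time approximations,'' \emph{Syst. Control Lett.}, vol.~38, 1999.

\bibitem{NT04} D.~Ne\v{s}i\'c and A.~R. Teel, ``A framework for stabilization of nonlinear sampled-data systems based on their approximate discrete-time models,'' \emph{IEEE Trans. Autom. Control}, vol.~49, 2004.

\bibitem{VH19} A.~J. Vallarella and H.~Haimovich, ``State measurement error-to-state stability results based on approximate discrete-time models,'' \emph{IEEE Trans. Autom. Control}, vol.~64, 2019. arXiv:1803.08970.

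\bibitem{VH18} A.~J. Vallarella and H.~Haimovich, ``Characterization of semiglobal stability properties for discrete-time models of non-uniformly sampled nonlinear systems,'' \emph{Syst. Control Lett.}, vol.~122, 2018. arXiv:1807.10315.

\bibitem{VCH21} A.~J. Vallarella, P.~Cardone, and H.~Haimovich, ``Semiglobal exponential input-to-state stability of sampled-data systems based on approximate discrete-time models,'' \emph{Automatica}, vol.~131, 2021. arXiv:2007.14011.

\bibitem{FK93} R.~A. Freeman and P.~V. Kokotovi\'c, ``Global robustness of nonlinear systems to state measurement disturbances,'' in \emph{Proc. 32nd IEEE Conf. Decision and Control}, 1993.

\bibitem{Free95} R.~A. Freeman, ``Global internal stabilizability does not imply global external stabilizability for small sensor disturbances,'' \emph{IEEE Trans. Autom. Control}, vol.~40, 1995.

\bibitem{Fah99} N.~C.~S. Fah, ``Input-to-state stability with respect to measurement disturbances for one-dimensional systems,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~4, 1999.

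\bibitem{TZMMP22} A.~Tsiamis, I.~Ziemann, M.~Morari, N.~Matni, and G.~J. Pappas, ``Learning to control linear systems can be hard,'' in \emph{Proc. Conf. Learning Theory}, 2022. arXiv:2205.14035.

\bibitem{SK91} H.~J. Sussmann and P.~V. Kokotovi\'c, ``The peaking phenomenon and the global stabilization of nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~36, 1991.

\bibitem{Kal02} G.~A. Kalyabin, ``The best extension operators for Sobolev spaces on the half-line,'' \emph{Funktsional. Anal. i Prilozhen.}, vol.~36, no.~2, pp.~28--37, 2002.

\bibitem{Kal04} G.~A. Kalyabin, ``Sharp constants in inequalities for intermediate derivatives (the Gabushin case),'' \emph{Funktsional. Anal. i Prilozhen.}, vol.~38, no.~3, pp.~29--38, 2004.

\bibitem{TM04} S.~Tatikonda and S.~Mitter, ``Control under communication constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~49, 2004.

\bibitem{Sto95} A.~A. Stoorvogel, ``Nonlinear $L_1$ optimal controllers for linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~40, 1995.

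\bibitem{Sha93} J.~S. Shamma, ``Nonlinear state feedback for $\ell^1$ optimal control,'' \emph{Syst. Control Lett.}, vol.~21, 1993.

\bibitem{Tab07} P.~Tabuada, ``Event-triggered real-time scheduling of stabilizing control tasks,'' \emph{IEEE Trans. Autom. Control}, vol.~52, 2007.

\bibitem{Kab87} P.~T. Kabamba, ``Control of linear systems using generalized sampled-data hold functions,'' \emph{IEEE Trans. Autom. Control}, vol.~32, 1987.

\bibitem{FK96} R.~A. Freeman and P.~V. Kokotovi\'c, \emph{Robust Nonlinear Control Design: State-Space and Lyapunov Techniques}. Birkh\"auser, 1996.

\bibitem{Kal64} R.~E. Kalman, ``When is a linear control system optimal?'' \emph{J. Basic Eng.}, vol.~86, 1964.

\bibitem{ZDG96} K.~Zhou, J.~C. Doyle, and K.~Glover, \emph{Robust and Optimal Control}. Prentice Hall, 1996.

\end{thebibliography}
\end{document}
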